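# Optimal Communication for Distributed Learning of Sparse Inverse Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variables of a Gaussian graphical model are measured by different agents, dependencies between agents can be found only by communicating. We determine how many bits this takes. Suppose $n$ agents share a broadcast channel and measure $p_1\ge\dots\ge p_n$ of the $p$ variables. The inverse covariance is well conditioned with bounded row sums, its nonzero entries have magnitude at least $\kappa$, and at most $s$ edges join different agents. With $q=p-p_1$, we prove that recovering the graph takes
$$\Theta\Big(\kappa^{-2}\Big[\sum_{v}p_v\log\frac{p}{p_v}+q\log\min\{s,q\}\Big]\Big)$$
bits, uniformly in the number of agents, the partition, $s$ and $\kappa$. The lower bound allows unlimited data, computation and interaction. The upper bound is attained by an online screening algorithm. We also show that on a point-to-point network the sparsest cut determines the time needed to learn weak edges, up to a constant for planar networks and a factor $O(\log n)$ in general.

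## I. INTRODUCTION

Sensor arrays, traffic monitors and biomedical devices record different parts of one system at the same moments. Each device can learn the joint law of its own signals. To discover which of them depend directly on signals recorded elsewhere, it must use a channel, and the channel is often scarcer than the data.

For Gaussian signals, the direct dependencies are the nonzero entries of the inverse covariance. Yao and Sundaram [1] gave a distributed online algorithm for estimating this matrix. Their agents exchange real-valued samples and covariance estimates, and every pair of variables must be observable by some agent. Quantized schemes with a fusion center appear in [2], [3]. Interactive limits are known for one correlation coefficient [4] and for dense cross-covariances [5], and correlation testing is studied in [6]. The closest result to ours is that of Tan and Han [7]. They treat the estimation of a sparse cross-covariance by two agents without interaction, with bounds that match up to polylogarithmic factors in a range of parameters. Other bounds concern regression with a shared response [8] or data split by samples [9]. These works do not determine the cost of learning the graph interactively, even for two agents.

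In this paper, we determine that cost for any number of agents. The optimal number of broadcast bits is $\Theta(\Psi/\kappa^2)$, where
$$\Psi=\sum_{v=1}^n p_v\log\frac{p}{p_v}+q\log\min\{s,q\},\qquad q=p-p_1. \tag{1}$$
The first term is $p$ times the entropy of the partition. It must be paid even to decide whether any edge joins two agents. The second term is the price of missing none of $s$ edges. The main difficulty is the lower bound, because an interactive protocol can concentrate its bits on promising variables. We handle this by bounding the information that must be revealed about edges that are absent.

## II. PROBLEM FORMULATION

Let $x=(x_1,\dots,x_p)\sim\mathcal N(0,S)$ and $\Omega=S^{-1}$. The graph $\mathcal G$ has an edge $\{i,j\}$ when $i\ne j$ and $\Omega_{ij}\neq0$. The variables are partitioned into sets $B_1,\dots,B_n$ of sizes $p_1\ge\dots\ge p_n\ge1$, where $n\ge2$. At each time $t$ an independent copy $X_t$ of $x$ is generated, and agent $v$ measures its coordinates in $B_v$. We write $\mathbf x_i\in\mathbb R^T$ for the record of variable $i$ up to time $T$. A *cross pair* consists of variables of two different agents, and a *cross edge* is a cross pair that is an edge.

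Fix $M\ge2$. For $0<\kappa\le1/4$ and an integer $s\ge1$, let $\mathcal M(\kappa,s)$ be the set of matrices $\Omega$ with at most $s$ cross edges such that
$$\Omega\succeq I/M,\qquad \max_i\sum_j|\Omega_{ij}|\le M,\qquad |\Omega_{ij}|\ge\kappa\ \text{ whenever }\Omega_{ij}\ne0 .$$
Row-sum conditions of this kind are standard [10]. The eigenvalues of $\Omega$ and $S$ lie in $[1/M,M]$, and each row of $\Omega$ has at most $d=\lfloor M/\kappa\rfloor$ nonzero entries.

In a *protocol*, the agents broadcast one bit at a time. The transcript $\Pi$ begins with a shared random string, which costs nothing. The transcript so far determines who speaks next. The next bit may depend on the transcript and on the speaker's data and private randomness. The designer may choose any finite $T$.

A protocol *succeeds* if every agent outputs exactly the cross edges and the edges inside its own set. Let $C^*$ be the least worst-case number of bits in a protocol that succeeds with probability at least $2/3$ for every $\Omega\in\mathcal M(\kappa,s)$.

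Logarithms are natural, $|\cdot|$ is the Euclidean norm of a vector, and $\|\cdot\|$ is the operator norm. Constants in the upper bounds may depend on $M$. Constants in the lower bounds are universal.

## III. BACKGROUND

Let $D$ denote relative entropy, $\gamma$ the standard Gaussian measure in the relevant dimension, and $G$ a vector with law $\gamma$. We use the following known facts.

**(F1)** If $D(\mu\|\gamma)<\infty$, there is a map $\zeta$ with $G+\zeta(G)\sim\mu$ and $\mathbb E|\zeta(G)|^2\le2D(\mu\|\gamma)$ [11]. In particular, the mean of $\mu$ has squared norm at most $2D(\mu\|\gamma)$.

**(F2)** If $\gamma'$ is a translate of $\gamma$, then $D(\mu\|\gamma')\le\frac12\mathbb E_\mu|\nabla\log(d\mu/d\gamma')|^2$ [12].

**(F3)** Call standard Gaussian vectors $G,G'$ *$r$-correlated* if they are jointly Gaussian with cross-covariance $rI$. For square-integrable vectors $\zeta=\zeta(G)$ and $\zeta'=\zeta'(G')$, the Hermite expansion gives
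$$|\mathbb E\langle\zeta,\zeta'\rangle-\langle\mathbb E\zeta,\mathbb E\zeta'\rangle|\le|r|\,(\mathbb E|\zeta|^2\,\mathbb E|\zeta'|^2)^{1/2}.$$

**(F4)** For independent $Y_1,\dots,Y_k$, we have $\sum_jI(\Pi;Y_j)\le I(\Pi;Y_1,\dots,Y_k)$.

**(F5)** For any event $\mathcal B$, we have $D(P\|Q)\ge P(\mathcal B)\log(1/Q(\mathcal B))-\log2$.

Hadar, Liu, Polyanskiy and Shayevitz [4] proved that a two-party protocol on $r$-correlated inputs satisfies $D(P_r^\Pi\|P_0^\Pi)\le r^2I_r(\Pi;\mathbf x,\mathbf y)$. Here the information is evaluated under the correlated law. That law changes with the location of the edge, so (F4) cannot be used to add these quantities over locations. We will evaluate information under the independent law instead, as is done for set disjointness in [13].

## IV. COMMUNICATION PROTOCOLS AND DISTRIBUTED ALGORITHM

The algorithm first finds the variables that take part in cross edges, and then transmits samples of those variables.

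**Definition 1.** A variable is a *boundary variable* if it is an endpoint of a cross edge. Otherwise it is *interior*.

Each agent forms its local sample covariance $\hat S_v$ from the first $T_0=O(p/\kappa^2)$ data points, without communicating. It transforms later data by $\hat y_{B_v}=\hat S_v^{-1}x_{B_v}$. After this transformation, an interior variable is nearly independent of all other agents. Each agent also keeps a set $A_v\subseteq B_v$ of *active* variables.

In Algorithm 1, one agent sends a single bit per data point, and all other agents test all their active variables against it. The constants $c_1,c_2,c_3$ depend only on $M$.

> **Algorithm 1: PROBE$(u,\delta)$**
>
> 1. Agent $u$ announces $|A_u|$ in unary. If $|A_u|=0$, it stops and skips all its later probes.
> 2. Repeat $\lceil c_3\log(1/\delta)\rceil$ times:
>    - Agent $u$ draws a uniform unit vector $\xi\in\mathbb R^{A_u}$.
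>    - It broadcasts $\operatorname{sign}\langle\xi,\hat y_{A_u}\rangle$ for $\lceil c_1|A_u|/\kappa^2\rceil$ new data points.
>    - Each active $i\notin B_u$ gets a vote if the average of $\hat y_i$ times the received sign exceeds $c_2\kappa/\sqrt{|A_u|}$ in magnitude.
> 3. A variable is *flagged* if it gets a vote in most repetitions.

For the final step, the agents use $T_1=O(\kappa^{-2}\log p)$ new data points. A real number $z$ is rounded to $\lfloor z+U\rfloor$, where $U$ is uniform on $[0,1)$. Every coordinate is rounded twice independently, giving $\tilde X_t$ and $\tilde X_t'$. Sending a rounded coordinate in signed unary takes $O(1)$ bits in expectation. The matrix
$$\hat S=\frac1{2T_1}\sum_t\big(\tilde X_t\tilde X_t'^{\,T}+\tilde X_t'\tilde X_t^T\big) \tag{2}$$
is an unbiased estimate of $S$.

**Definition 2.** Let $i\in V\subseteq\{1,\dots,p\}$. A vector $z\in\mathbb R^V$ is a *fit* for $(i,V)$ if:

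- it has at most $d$ nonzero entries, each of magnitude at least $\kappa/2$;
- the residual $\hat S_{VV}z-e_i$ vanishes on the support of $z$ and has entries of magnitude at most $\kappa/(8M)$ elsewhere.

The support of a fit, with $i$ removed, is the estimated neighborhood of $i$. A fit can be found by searching over supports. We do not optimize this local computation.

> **Algorithm 2: Distributed Screening and Selection**
>
> *If $s\ge q$:* Agents $2,\dots,n$ broadcast their rounded data. Agent 1 computes all fits and announces every edge with an endpoint outside $B_1$.
>
> *If $s<q$:* Set $A_v=B_v$ for all $v$. Let $b_1=q$, and $b_v=p_v$ for $v\ge2$.
>
> 1. Stage 0: Run PROBE$(v,\ p_v/(100ps))$ for each $v\ge2$. Agent 1 deactivates its unflagged variables.
> 2. Stages $k=1,\dots,R=\lceil\log_4(q/s)\rceil$: Run PROBE$(v,\ 2^{-k}b_v/(100qs))$ for each $v$. Then every agent deactivates its variables that were not flagged in this stage.
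> 3. Broadcast the indices and rounded data of $A=\bigcup_vA_v$.
> 4. Each agent $v$ computes a fit for $(i,B_v\cup A)$ for every $i\in B_v$, and announces its cross edges.

Alternating elimination comes from the sparse disjointness protocol of Håstad and Wigderson [14]. Random linear combinations were used to find weak signals in [15], [6], [16]. The replacement of $\log p$ by $\log s$ under adaptive sampling is known from sequential sparse recovery [17].

## V. COMMUNICATION ANALYSIS

We now show that Algorithm 2 is optimal up to a constant factor. All proofs are in the Appendix.

### A. Cost of the Algorithm

**Theorem 1.** *For every $\Omega\in\mathcal M(\kappa,s)$, Algorithm 2, cut off after $O(\Psi/\kappa^2)$ bits, succeeds with probability at least $0.9$. It uses $O((p+\Psi)/\kappa^2)$ data points and no shared randomness.*

### B. Information Needed to Rule Out an Edge

**Definition 3.** A finite-valued variable $\Pi$ is *rectangular* in $(\mathbf x,\mathbf y)$ if $\mathbb P(\Pi=\pi\mid\mathbf x,\mathbf y)=\alpha_\pi(\mathbf x)\beta_\pi(\mathbf y)$ for nonnegative functions $\alpha_\pi,\beta_\pi$. Its *weight* is $\sum_\pi\sup\alpha_\pi\sup\beta_\pi$.

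Two-party transcripts are rectangular. Under any input law, $I(\Pi;\mathbf x,\mathbf y)$ is at most the logarithm of the weight. Appending a bit computed from $\Pi$ and one input at most doubles the weight.

**Lemma 1.** *Let $\Pi$ be rectangular with weight $W$, and let $P_r$ be its law when the inputs are $r$-correlated. Then*
$$D(P_0\|P_r)\le\frac{2r^2}{1-r^2}\,I_0(\Pi;\mathbf x,\mathbf y),\qquad |r|<1, \tag{3}$$
$$D(P_r\|P_0)\le\frac{2r^2}{1-2r}\,\log W,\qquad 0<r<\tfrac12 , \tag{4}$$
*where $I_0$ is evaluated for independent inputs.*

Inequality (3) is closely related to the correlation inequality of [18] and to the sharp inequalities of [19], [20]. We give a short transport proof. Inequality (4) is a version of the bound in [4], and we derive it from (3) by the correlation shift used there.

For a matching $\theta$ of cross pairs, let $P_\theta$ be the model with unit variances, correlation $\kappa$ on each pair of $\theta$, and no other correlations. It belongs to $\mathcal M(\kappa,s)$ if $|\theta|\le s$. We write $P_0$ for the empty matching and $P_{ij}$ for a single pair.

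**Definition 4.** A *detector* is a protocol with finitely many transcripts and a set $\mathcal A$ of transcripts, such that $P_0(\mathcal A)\ge0.99$ and $P_{ij}(\mathcal A)\le0.01$ for every cross pair. We also require that, given the data and the past transcript, each bit equals one with probability in $[1/3,2/3]$. For a set $A$ of variables, put $\iota(A)=I(\Pi;\mathbf x_A)$, evaluated under $P_0$.

The next theorem is the core of the lower bound.

**Theorem 2.** *There is a universal $c>0$ such that every detector has the following properties.*

*(a) If $i_1,\dots,i_m$ belong to $m$ different agents, then $\sum_k\iota(i_k)\ge c\kappa^{-2}m\log m$.*

*(b) If $A$ consists of $m$ variables of one agent and $i$ belongs to another, then $\iota(i)+\iota(A)\ge c\kappa^{-2}\log(2m)$.*

These are noisy counterparts of the entropy bound for covering a complete graph [21] and of lopsided set disjointness [22]. The difficulty is to obtain the product of $\kappa^{-2}$ and the logarithm for all $\kappa$ and $m$.

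In both parts we show that the likelihood ratios of different candidate edges are nearly uncorrelated, so that their average stays close to one. In (a), this follows from the independence of the agents. In (b), a single agent can couple the candidates. We then reveal a noisy copy of $\mathbf x_i$ at a suitably chosen noise level, as in stochastic localization [23], and prove that this makes the log-likelihood ratios nearly additive.

### C. The Optimal Number of Bits

**Theorem 3.** *Suppose that after a protocol of $C$ bits, one designated agent outputs $\theta$ with probability at least $2/3$ under every $P_\theta$ with $|\theta|\le s$. Then $C\ge c\Psi/\kappa^2$ for a universal $c>0$. Together with Theorem 1,*
$$C^*=\Theta(\Psi/\kappa^2).$$

The lower bound also applies when measurements overlap, as they may in [1]. Choose disjoint sets $B_1,\dots,B_n$ such that no agent measures variables from two of them. Merge the agents accordingly, and treat the remaining variables as shared randomness.

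### D. Learning Time on a Communication Graph

Now let the agents communicate over a connected undirected graph $\mathcal G_a$. Each link carries a fixed positive number of bits per time step in each direction. For a nonempty proper set $U$ of agents, let $\operatorname{cap}(U)$ be the capacity of the cut, and let $p(U)$ be the smaller of the numbers of variables on its two sides. Put
$$\phi=\min_U\frac{\operatorname{cap}(U)}{p(U)}.$$
Place no restriction on $s$. Let $T^*(\kappa)$ be the least number of time steps after which all agents can know all of $\mathcal G$ with probability at least $2/3$, for every model in the class.

**Corollary 1.** *For every network and every $\kappa\le1/4$,*
$$\kappa^2T^*(\kappa)\ge c\,(1+1/\phi)\log p .$$
*For every fixed network and partition,*
$$\limsup_{\kappa\to0}\kappa^2T^*(\kappa)=O\big((1+\chi/\phi)\log p\big),$$
*where $\chi=1$ if $\mathcal G_a$ is planar and $\chi=\log n$ otherwise.*

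No joint observability condition is needed here. For weak edges, a planar network learns within a constant factor of the centralized time $\kappa^{-2}\log p$ exactly when $\phi$ is bounded away from zero.

## VI. EXAMPLES

The table evaluates (1) in several cases.

| Partition | Cross edges | Order of $\kappa^2C^*$ |
|---|---|---|
| Two equal agents | $s=1$ | $p$ |
| Two equal agents | $s\le p$ | $p\log(2s)$ |
| Two agents of sizes $p-q\ge q$ | $s\le q$ | $q\log(sp/q)$ |
| $n$ equal agents | $s\le p$ | $p\log(ns)$ |
| One variable per agent | any $s$ | $p\log p$ |
| Any | $s\ge q$ | $q\log p$ |

Sending rounded data to the largest agent costs $O(\kappa^{-2}q\log p)$ bits. The last two rows give cases where this cannot be improved. In the first row, screening saves a factor $\log p$. That factor is present in the non-interactive lower bound of [7] for estimating a cross-covariance with one nonzero entry.

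## VII. CONCLUSION

We determined, up to a constant, the number of broadcast bits needed to learn a sparse inverse covariance graph from distributed measurements. The answer is governed by the entropy of the partition and the number of edges between agents. Three questions remain open: the optimal dependence on $M$, the trade-off between bits and data points when both are scarce, and the factor $\log n$ for nonplanar networks.

## APPENDIX

### A. Proof of Theorem 1

Write $S_v=S_{B_vB_v}$, and let $\epsilon_1>0$ be a small constant depending on $M$. The sample covariance of $T_0\ge p$ Gaussian vectors has operator-norm error $O(\sqrt{p/T_0})$ with probability $0.99$ [24]. Thus, for a suitable $T_0=O(p/\kappa^2)$, with that probability,
$$\|\hat S_v^{-1}-S_v^{-1}\|\le\epsilon_1\kappa\quad\text{for all }v. \tag{5}$$
We condition on local estimates satisfying (5).

**Lemma 2.** *PROBE$(u,\delta)$ flags a given interior variable with probability at most $\delta$. For each boundary variable $i$ there is an agent $u$, other than its owner, with the following property. If $i$ and all boundary variables of $u$ are active, then PROBE$(u,\delta)$ flags $i$ with probability at least $1-\delta$.*

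*Proof.* Let $y_{B_v}=S_v^{-1}x_{B_v}$. If $i\in B_v$ is interior, then $(\Omega x)_i$ is a linear function of $x_{B_v}$ whose covariance with $x$ is $e_i$. Hence $y_i=(\Omega x)_i$, and $y_i$ is uncorrelated with the variables of all other agents.

Let $i\in B_v$ be a boundary variable, and let $O$ be the complement of $B_v$. From $S\Omega=I$ we get
$$\Omega_{B_vO}=-\operatorname{Cov}(y_{B_v},x_O)\,\Omega_{OO}.$$
Row $i$ of the left side has an entry of magnitude at least $\kappa$. The row-sum bound therefore gives $|\operatorname{Cov}(y_i,x_j)|\ge\kappa/M$ for some $j\in O$. Let $u$ be the owner of $j$. Since $S_u^{-1}\succeq I/M$, the vector $\operatorname{Cov}(y_i,y_{B_u})$ has norm at least $\kappa/M^2$. By the first paragraph, it is supported on boundary variables.

Put $g=\operatorname{Cov}(\hat y_i,\hat y_{A_u})$. By (5), $|g|\le3M^2\epsilon_1\kappa$ in the interior case, and $|g|\ge\kappa/(2M^2)$ in the boundary case. Given $\xi$,
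$$\mathbb E\big[\hat y_i\operatorname{sign}\langle\xi,\hat y_{A_u}\rangle\big]=\sqrt{2/\pi}\,\langle\xi,g\rangle/\sigma,$$
where $\sigma^2=\operatorname{Var}\langle\xi,\hat y_{A_u}\rangle\in[1/(4M),4M]$. With probability at least $0.9$ over $\xi$,
$$|g|/200\le\sqrt{|A_u|}\,|\langle\xi,g\rangle|\le10|g| .$$
Choose $c_2$, and then $\epsilon_1$, small enough. On this event, the mean has magnitude at least twice the voting threshold in the boundary case, and at most half the threshold in the interior case. For large $c_1$, Chebyshev's inequality makes each repetition correct with probability at least $0.8$. Hoeffding's inequality for the majority completes the proof. ∎

**Lemma 3.** *For a suitable $T_1=O(\kappa^{-2}\log p)$, the following holds with probability $0.99$. For every $i$ and every $V$ containing $i$ and its neighbors, there is exactly one fit for $(i,V)$, and it has the same support as $\Omega e_i$.*

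*Proof.* Let $E=\hat S-S$ and $\epsilon=\epsilon_2\kappa$, where $\epsilon_2$ is a small constant depending on $M$. Given the data, the rounding errors are independent, centered and bounded. The rounded vectors are therefore sub-Gaussian with constant $O(1)$. For unit vectors $a,b$ and $z\le1$, Bernstein's inequality [24] gives
$$\mathbb P(|a^TEb|>z)\le2e^{-cT_1z^2}.$$
Let $\omega=\Omega e_i$ have support $J$, and put $\Delta_0=-S_{JJ}^{-1}(E\omega)_J$, extended by zeros. With probability $0.99$, for all $i$,
$$\max_{j,l}|E_{jl}|\le\epsilon,\qquad\|E_{JJ}\|\le2\sqrt d\,\epsilon,\qquad\|\Delta_0\|_\infty+\|S\Delta_0\|_\infty=O(\epsilon).$$
The second bound uses a $1/4$-net of size at most $9^d$. The third involves $O(p^2)$ fixed bilinear forms in vectors of bounded norm. The first gives $z^T\hat Sz\ge|z|^2/(2M)$ for all $2d$-sparse $z$.

*Existence.* Let $z=\hat S_{JJ}^{-1}e_i$, extended by zeros. Then $\Delta=z-\omega=-\hat S_{JJ}^{-1}(E\omega)_J$ has norm $O(\sqrt d\,\epsilon)$. It follows that $\Delta-\Delta_0=-S_{JJ}^{-1}E_{JJ}\Delta$ has norm $O(d\epsilon^2)=O(\epsilon)$, and also $\|E\Delta\|_\infty=O(d\epsilon^2)$. Thus all entries of $\Delta$ and of
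$$\hat Sz-e_i=S\Delta+E\omega+E\Delta$$
are $O(\epsilon)$. For small $\epsilon_2$, the vector $z$ is a fit with support $J$.

*Uniqueness.* Let $z,z'$ be fits with residuals $r,r'$, and put $\Delta=z-z'$. On the symmetric difference $H$ of their supports, $|\Delta_j|\ge\kappa/2$. Hence
$$\frac{|\Delta|^2}{2M}\le\Delta^T\hat S\Delta=-\langle r,z'\rangle-\langle r',z\rangle\le\frac{\kappa}{8M}\sum_{j\in H}|\Delta_j|\le\frac{|\Delta|^2}{4M},$$
so $\Delta=0$. ∎

*Proof of Theorem 1.* For $v\ge2$ we have $p_v\le\min\{q,p/2\}$. Therefore
$$\Psi\ge q\log2,\qquad\Psi\ge q\log(p\min\{s,q\}/q). \tag{6}$$
If $s\ge q$, the rounded data take $O(\kappa^{-2}q\log p)$ bits in expectation, and a correct announcement lists at most $qd$ edges. Lemma 3, (6) and Markov's inequality give the result.

Let $s<q$. There are at most $2s$ boundary variables. By Lemma 2, the probability that one of them is ever deactivated is at most $2s\sum_{k\ge0}2^{-k}/(100s)=0.04$. If none is deactivated and the event of Lemma 3 holds, all outputs are correct.

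An interior variable of agent 1 survives stage 0 with probability at most $q/(100p)$. Any interior variable survives each later stage with conditional probability at most $1/4$. So agent $v$ enters stage $k\ge1$ with at most $4^{1-k}b_v$ active interior variables in expectation.

A probe costs $O(\kappa^{-2}|A_u|\log(1/\delta))$ bits, apart from one bit per agent to announce an empty set. Up to a factor $O(\kappa^{-2})$, the expected cost of all probes is thus at most
$$\sum_{v\ge2}p_v\log\frac{ps}{p_v}+\sum_{k\ge1}4^{1-k}\sum_vb_v\Big(k+\log\frac{qs}{b_v}\Big)+sR\big(R+\log(qs)\big).$$
The three terms account for stage 0, interior variables and boundary variables. The first two are $O(\Psi)$. For the third, $\log(qs)=O(R+\log s)$ and $sR^2=O(q)$, so it is $O(q\log(2s))=O(\Psi)$.

After stage $R$ we have $\mathbb E|A|\le2s+2q4^{-R}\le4s$. Step 3 therefore costs $O(\kappa^{-2}s\log p)$ bits in expectation, and a correct announcement costs $O(s\log p+n)$ bits. Here $n\le q+1$, and by (6),
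$$s\log p=s\log(ps/q)+s\log(q/s)\le\Psi+q.$$
By Markov's inequality, a cutoff at $O(\Psi/\kappa^2)$ bits adds at most $0.01$ to the failure probability. The total is at most $0.07$. Each data point used in a probe produces one bit, which gives the bound on the number of data points. ∎

### B. Proof of Lemma 1

For independent inputs, the conditional law of $(\mathbf x,\mathbf y)$ given $\Pi=\pi$ is a product $\mu\otimes\nu$. Moreover, $P_r(\pi)/P_0(\pi)=\int e^{\Gamma}\,d\mu\,d\nu$, where
$$\Gamma(x,y)=-\frac T2\log(1-r^2)+\frac{r\langle x,y\rangle-\frac{r^2}2(|x|^2+|y|^2)}{1-r^2}.$$
Let $G,G'$ be $r$-correlated. By (F1), choose $X=G+\zeta(G)\sim\mu$ and $Y=G'+\zeta'(G')\sim\nu$. Data processing gives $I(X;Y)\le I(G;G')=\mathbb E\Gamma(G,G')$. The variational formula for relative entropy then yields
$$\log\frac{P_r(\pi)}{P_0(\pi)}\ge\mathbb E\Gamma(X,Y)-I(X;Y)\ge\mathbb E\big[\Gamma(X,Y)-\Gamma(G,G')\big].$$
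We have $\mathbb E\langle\zeta,G'\rangle=r\,\mathbb E\langle\zeta,G\rangle$, and likewise for $\zeta'$. So the terms linear in $\zeta$ and $\zeta'$ cancel, and the right side equals
$$\frac{r\,\mathbb E\langle\zeta,\zeta'\rangle-\frac{r^2}2(\mathbb E|\zeta|^2+\mathbb E|\zeta'|^2)}{1-r^2}.$$
By (F3) and (F1), this is at least
$$\frac{r\langle\mathbb EX,\mathbb EY\rangle-2r^2\big(D(\mu\|\gamma)+D(\nu\|\gamma)\big)}{1-r^2}.$$
Average over $\pi\sim P_0$. By conditional independence, the inner product averages to $\mathbb E_0\langle\mathbf x,\mathbf y\rangle=0$. The two divergences average to $I_0(\Pi;\mathbf x,\mathbf y)$. This proves (3).

For (4), write $\mathbf x=\sqrt r\,G+\sqrt{1-r}\,\mathbf x'$ and $\mathbf y=\sqrt r\,G+\sqrt{1-r}\,\mathbf y'$, with $G$ independent of $(\mathbf x',\mathbf y')$. Independent $\mathbf x',\mathbf y'$ produce $P_r$, while correlation $-r/(1-r)$ produces $P_0$. Given $G$, the variable $\Pi$ is rectangular in $(\mathbf x',\mathbf y')$ with weight at most $W$. Apply (3) conditionally on $G$, and use the convexity of $D$. ∎

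### C. Proof of Theorem 2

For a cross pair $\{i,j\}$, the other records are independent under both $P_0$ and $P_{ij}$. Integrating them out leaves $\Pi$ rectangular in $(\mathbf x_i,\mathbf x_j)$. By (3) and (F5),
$$\kappa^2\big(\iota(i)+\iota(j)\big)\ge1/3. \tag{7}$$

We first turn bounds on information into pointwise bounds. Let $w$ be the law of $\Pi$ under $P_0$. For a set $A$ of variables of one agent and a prefix $\pi$ of the transcript, put
$$f_\pi(x)=P_0(\pi\mid\mathbf x_A=x)/w(\pi).$$
This is a probability density with respect to $\gamma$. For fixed $x$, it is a martingale under $w$ that starts at one. Under $P_0$, the agents' data are independent given any prefix. Hence the martingale moves only when the owner of $A$ speaks. By Definition 4, it grows by a factor of at most two at each step.

Fix $\Lambda>1$. Let $\tau(x)$ be the first time this martingale exceeds $\Lambda$, or the end of the protocol if it never does. Write $f$ for its final value, $\tilde f$ for its value at time $\tau(x)$, and $\check f=\tilde f\,\mathbf 1\{\tilde f>\Lambda\}$. Then
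$$\tilde f\le2\Lambda,\qquad0\le\tilde f-\check f\le f.$$
We say that $A$ *overflows* if $\tilde f(\mathbf x_A)>\Lambda$.

For sets held by different agents, these martingales never move at the same step. Their product is a martingale, so $w(\pi)\prod_k\tilde f_k(x_k)$ is a probability distribution in $\pi$ for all fixed $x_k$.

**Lemma 4.** *We have $P_0(A\text{ overflows})=\mathbb E_w\int\check f\,d\gamma\le(\iota(A)+1)/\log\Lambda$. Also, $\mathbb E(\int\tilde f\,d\gamma)^2\le2$ under any law of $\Pi$ in which the bits of the owner of $A$ have the same conditional probabilities as under $w$.*

*Proof.* The equality is optional stopping. Since $f\log f$ is a submartingale,
$$\iota(A)=\mathbb E_w\!\int f\log f\,d\gamma\ge\mathbb E_w\!\int\tilde f\log\tilde f\,d\gamma\ge\log\Lambda\cdot\mathbb E_w\!\int\check f\,d\gamma-1 .$$
Under any law of the stated kind, $f(x)$ is still a martingale. Put $\tau=\tau(x)$ and $\tau'=\tau(x')$, and use subscripts for time. Conditioning at time $\tau\wedge\tau'$ gives
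$$\mathbb E[f_\tau(x)f_{\tau'}(x')]=\mathbb E[f_{\tau\wedge\tau'}(x)f_{\tau\wedge\tau'}(x')]\le\mathbb E[f_\tau(x)f_\tau(x')]+\mathbb E[f_{\tau'}(x)f_{\tau'}(x')].$$
Since $\tau$ does not depend on $x'$, the first term on the right integrates over $x'$ to $\mathbb Ef_\tau(x)=1$. The second term is symmetric. ∎

For the rest of this subsection, set
$$\epsilon=10^{-4},\qquad N=2e^{16K/\epsilon},$$
where $K\ge1$ is specified in each application.

**Lemma 5.** *Let $L_1,\dots,L_m\ge0$ have mean one, and let $\bar L$ be their average. Suppose $0\le L_j'\le\min\{L_j,N\}$ and $\mathbb EL_j'\ge1-\epsilon$. Suppose also that the average of $\mathbb EL_j'L_l'$ over $j\ne l$ is at most $1+2\epsilon$. If $m\ge N/\epsilon$, then $\mathbb E|\bar L-1|\le0.05$.*

*Proof.* The average $\bar L'$ of the $L_j'$ satisfies $\mathbb E(\bar L'-1)^2\le4\epsilon+N/m\le5\epsilon$. Hence
$$\mathbb E|\bar L-1|=2\mathbb E(1-\bar L)_+\le2\mathbb E(1-\bar L')_+\le2\sqrt{5\epsilon}<0.05 .\qquad∎$$

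*Proof of Theorem 2(a).* Assume $m\ge2$, and label the variables $1,\dots,m$. Let $\bar\iota$ be the average of the $\iota(i)$. Set $\log\Lambda=100(\bar\iota+1)$ and $K=1+\kappa^2\log(16\Lambda^2)$. By (7), $K=O(\kappa^2\bar\iota)$. It therefore suffices to derive a contradiction from $m-1\ge N/\epsilon$.

Define a probability measure and functions on pairs $(\pi,x)$ by
$$Q_i=w(\pi)\tilde f_i(x)\gamma(dx),\qquad L_j(\pi,x)=\mathbb E_G\,\tilde f_j\big(\kappa x+\sqrt{1-\kappa^2}\,G\big).$$
For distinct $i,j,l$, the product martingale property gives
$$\mathbb E_{Q_i}L_j=1,\qquad\mathbb E_{Q_i}L_jL_l=1 .$$

The kernel $w\tilde f_i\tilde f_j$ is rectangular with weight at most $4\Lambda^2$. On $\kappa$-correlated inputs, it gives $(\Pi,\mathbf x_i)$ the law $L_jQ_i$. On independent inputs, it gives the law $(\int\tilde f_j\,d\gamma)Q_i$. By Markov's inequality, Cauchy–Schwarz and Lemma 4, the event $\{L_j>N\}$ has probability at most $\sqrt{2/N}$ under the latter law. Append the indicator of this event to $\Pi$. Then (4) and (F5) give
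$$\mathbb E_{Q_i}[L_j;L_j>N]\cdot\tfrac12\log(N/2)\le\log2+4\kappa^2\log(8\Lambda^2)\le4K .$$
So Lemma 5 applies with $L_j'=L_j\mathbf 1\{L_j\le N\}$. It shows that $\mathbb E_{Q_i}|\bar L_{-i}-1|\le0.05$, where $\bar L_{-i}$ is the average of $L_j$ over $j\ne i$.

Under $P_{ij}$, the conditional law of $\Pi$ given $(\mathbf x_i,\mathbf x_j)$ is $wf_if_j$, and
$$f_if_j\ge\tilde f_i\tilde f_j-\check f_i\tilde f_j-\tilde f_i\check f_j .$$
Let $\mathcal O_i=\{\tilde f_i(x)>\Lambda\}$. Averaging over ordered pairs and using symmetry,
$$\operatorname*{avg}_{i\ne j}P_{ij}(\mathcal A)\ge\operatorname*{avg}_i\mathbb E_{Q_i}\big[(\mathbf 1_{\mathcal A}-2\cdot\mathbf 1_{\mathcal O_i})\bar L_{-i}\big]\ge\operatorname*{avg}_i\big[Q_i(\mathcal A)-2Q_i(\mathcal O_i)\big]-0.1 .$$
The probability measures $Q_i$ and $wf_i\gamma$ agree outside $\mathcal O_i$, so $Q_i(\mathcal A)\ge0.99-Q_i(\mathcal O_i)$. By Lemma 4, the average of $Q_i(\mathcal O_i)$ is at most $0.01$. The right side is thus at least $0.86$, which contradicts $P_{ij}(\mathcal A)\le0.01$. ∎

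Part (b) rests on the following lemma.

**Lemma 6.** *Let $K\ge1$ and $h=\kappa^2$. Let $\Pi$ be rectangular in $\mathbf x$ and $\mathbf y=(\mathbf y_1,\dots,\mathbf y_m)$, with weight at most $e^{K/h}$. Under $P_0$, all records are independent standard Gaussian vectors. Under $P_j$, the only change is that $\mathbf x$ and $\mathbf y_j$ are $\kappa$-correlated. There is a universal $c_0$ such that, if $m\ge e^{c_0K}$, the laws of $\Pi$ under $P_0$ and $\frac1m\sum_jP_j$ are within $0.05$ in total variation.*

*Proof.* Discard outcomes of probability zero, and write the kernel as $w(\pi)f_\pi(x)g_\pi(y)$ with $f_\pi,g_\pi$ probability densities with respect to $\gamma$. Then
$$\sum_\pi w(\pi)\sup f_\pi\le e^{K/h},\qquad I_0(\Pi;\mathbf y)\le K/h .$$
Apply (F4) to the singletons, or to $\lfloor m/2\rfloor$ random disjoint pairs. For $k=1,2$, this gives
$$\operatorname*{avg}_{|J|=k}I_0\big(\Pi;(\mathbf y_j)_{j\in J}\big)\le\frac{3K}{mh}. \tag{8}$$

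*Step 1: Choosing a noise level.* For $0<t\le1/2$, put
$$F(t,z)=\mathbb E_G f_\Pi(z+\sqrt{1-t}\,G),\qquad\Phi=\log F .$$
Under $P_0$, write $\mathbf x$ as the sum of $Z\sim\mathcal N(0,tI)$ and an independent Gaussian vector. Given $\Pi$, the vector $Z$ has density $F(t,\cdot)$ with respect to $\mathcal N(0,tI)$ and is independent of $\mathbf y$.

The vector $\sqrt{1-t}\,\nabla\Phi(t,z)$ is the mean of the law with density $f_\Pi(z+\sqrt{1-t}\,\cdot)/F(t,z)$ with respect to $\gamma$. By (F1), $|\nabla\Phi|^2\le4\log(\sup f_\Pi/F)$. Hence $a=\nabla\Phi(t,Z)$ satisfies
$$\mathbb E_0e^{|a|^2/4}\le e^{K/h},\qquad \mathcal E(t):=\mathbb E_0|a|^2\le4K/h. \tag{9}$$

Let $\eta>0$ satisfy $t+\eta\le1/2$, and let $G$ be independent of $(\Pi,Z)$ under $P_0$. Define
$$Z'=Z+\sqrt\eta\,G,\qquad a'=\nabla\Phi(t+\eta,Z'),\qquad\ell=\frac{F(t+\eta,Z')}{F(t,Z)},\qquad Q=\ell P_0 .$$
We have $F(t,z)=\mathbb E_GF(t+\eta,z+\sqrt\eta\,G)$. So $Q$ preserves the law of $(\Pi,Z)$, and differentiating gives $\mathbb E_Q[a'\mid\Pi,Z]=a$. Under $Q$ and given $\Pi$, the vector $Z'$ has density $F(t+\eta,\cdot)$ with respect to $\mathcal N(0,(t+\eta)I)$. Therefore
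$$\mathbb E_Q|a'-a|^2=\mathcal E(t+\eta)-\mathcal E(t).$$
In particular, $\mathcal E$ is nondecreasing. The interval $[1/4,1/2]$ contains at least $1/(16h)$ nonoverlapping intervals of length $2h$. By (9), we can fix one of them, $[t,t+2h]$, such that
$$\mathbb E_Q|a'-a|^2\le64K\qquad\text{for }\eta\in\{h,2h\}. \tag{10}$$

*Step 2: Likelihood ratios.* For $|J|\in\{1,2\}$, put
$$L_J=F\Big(t+|J|h,\ Z+\kappa\sum_{j\in J}\mathbf y_j\Big)\Big/F(t,Z).$$
This is the likelihood ratio of $(\Pi,Z,\mathbf y)$, relative to $P_0$, when the first input is $Z+\kappa\sum_{j\in J}\mathbf y_j$ plus independent $\mathcal N(0,(1-t-|J|h)I)$ noise. Thus $\mathbb E_0L_J=1$, and $L_j$ is the likelihood ratio of $P_j$. It suffices to check the hypotheses of Lemma 5.

Let $\beta=4(K+\log N)$, and define
$$\mathcal B_j=\{L_j>N\text{ or }h|a|^2>\beta\},\qquad L_j'=L_j\mathbf 1_{\mathcal B_j^c}.$$
By (9) and Markov's inequality, $P_0(\mathcal B_j)\le2/N$.

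Condition on $Z$ and on the $\mathbf y_l$ with $l\ne j$. The pair $(\Pi,\mathbf 1_{\mathcal B_j})$ is then rectangular in $(\mathbf x-Z)/\sqrt{1-t}$ and $\mathbf y_j$, with weight at most $2e^{K/h}$. Under $P_j$ these inputs have correlation $\kappa/\sqrt{1-t}\le\sqrt2\,\kappa$, so the coefficient in (4) is at most $14h$. Convexity of $D$ and (F5) give
$$P_j(\mathcal B_j)\log(N/2)\le\log2+14h(\log2+K/h)\le16K .$$
Hence $\mathbb E_0L_j'\ge1-\epsilon$. It remains to bound the average of $\mathbb E_0L_j'L_l'$.

*Step 3: The case $h\ge m^{-1/2}$.* If $(\mathbf y_j,\mathbf y_l)$ were independent of $(\Pi,Z)$, the mean of $L_jL_l$ would be exactly one. By (8) and Pinsker's inequality, the true law differs from this product law by $O(\sqrt K\,m^{-1/4})$ in total variation, on average over pairs. So the average of $\mathbb E_0L_j'L_l'$ is at most $1+O(N^2\sqrt K\,m^{-1/4})$. This is at most $1+2\epsilon$ for large $c_0$.

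*Step 4: The case $h<m^{-1/2}$.* Put $\eta=|J|h$ and $Y_J=|J|^{-1/2}\sum_{j\in J}\mathbf y_j$, and define
$$R_J=\log L_J-\sqrt\eta\,\langle a,Y_J\rangle+\tfrac\eta2|a|^2 .$$
The last two terms are additive over $j\in J$. Hence $L_jL_l=L_{\{j,l\}}\exp(R_j+R_l-R_{\{j,l\}})$, and
$$\mathbb E_0L_j'L_l'\le e^{3\epsilon/4}+N^2\sum_{J}P_0\big(|R_J|>\epsilon/4,\ h|a|^2\le\beta\big), \tag{11}$$
where $J$ runs over $\{j\}$, $\{l\}$ and $\{j,l\}$.

Fix $J$. By (F1), applied given $\Pi$, we may realize $Y_J$ as $G+\zeta_\Pi(G)$, with $G$ independent of $(\Pi,Z)$. Put $\xi=\sqrt\eta\,\zeta_\Pi(G)$. By (8), $\mathbb E_0|\xi|^2\le12K/m$ on average over $J$. Thus
$$\operatorname*{avg}_JP_0(|\xi|>m^{-1/4})\le12Km^{-1/2}. \tag{12}$$
Use this $G$ in Step 1. Define also $\tilde\ell=\exp(\sqrt\eta\,\langle a,G\rangle-\eta|a|^2/2)$ and the probability measure $\tilde Q=\tilde\ell P_0$. Then
$$R_J=\log(\ell/\tilde\ell)+\langle a'-a,\xi\rangle+V,$$
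$$V=\Phi(t+\eta,Z'+\xi)-\Phi(t+\eta,Z')-\langle a',\xi\rangle .$$
We bound the three terms under $Q$.

*First term.* Given $(\Pi,Z)$, the law of $G$ under $\tilde Q$ is a translate of $\gamma$. The gradient of $\log(\ell/\tilde\ell)$ in $G$ is $\sqrt\eta\,(a'-a)$. By (F2) and (10), $D(Q\|\tilde Q)\le64Kh$. The negative part of $\log(\ell/\tilde\ell)$ has $Q$-mean at most the total variation distance between $Q$ and $\tilde Q$. By Pinsker's inequality, both this distance and $\mathbb E_Q|\log(\ell/\tilde\ell)|$ are $O(Km^{-1/4})$.

*Second term.* By (10), $\mathbb E_Q[\,|\langle a'-a,\xi\rangle|;\,|\xi|\le m^{-1/4}]\le8\sqrt K\,m^{-1/4}$.

*Third term.* The function $\Phi(t+\eta,z)+|z|^2/(2(1-t-\eta))$ is the logarithm of a Laplace transform, so it is convex. This gives $V\ge-|\xi|^2$. For an upper bound, condition on $(\Pi,G)$, which fixes $\xi$. Under $Q$, the vector $Z$ then has Lebesgue density
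$$\varphi(z)\propto F(t+\eta,z+\sqrt\eta\,G)\,e^{-|z|^2/(2t)},$$
and
$$V-\frac{|\xi|^2}{2t}=\log\frac{\varphi(Z+\xi)}{\varphi(Z)}-\langle\nabla\log\varphi(Z),\xi\rangle .$$
The first term on the right has nonpositive mean by Jensen's inequality. The second has mean zero, since $F$ and $\nabla F$ are bounded and so $\int\nabla\varphi=0$. As $t\ge1/4$, we get $\mathbb E_Q[V\mid\Pi,G]\le2|\xi|^2$. Together with the lower bound, $\mathbb E_Q[\,|V|\mid\Pi,G]\le4|\xi|^2$.

Now let
$$\mathcal B=\{|R_J|>\epsilon/4,\ |\xi|\le m^{-1/4},\ h|a|^2\le\beta\}.$$
The three estimates and Markov's inequality give $Q(\mathcal B)=O(Km^{-1/4})$. By the total variation bound, the same holds for $\tilde Q(\mathcal B)$. Since $\mathbb E_0[\tilde\ell^{-1}\mid\Pi,Z]=e^{\eta|a|^2}$, Cauchy–Schwarz gives $P_0(\mathcal B)\le e^\beta\tilde Q(\mathcal B)^{1/2}$.

Substituting this and (12) into (11),
$$\operatorname*{avg}_{j\ne l}\mathbb E_0L_j'L_l'\le1+\epsilon+e^{O(K)}m^{-1/8}\le1+2\epsilon$$
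for large $c_0$. Lemma 5 completes the proof. ∎

*Proof of Theorem 2(b).* Set $\log\Lambda=100(\iota(i)+\iota(A)+1)$ and $K=1+\kappa^2\log(16\Lambda^2)$. By (7), $K=O(\kappa^2(\iota(i)+\iota(A)))$.

Take the kernel $w\tilde f_i\tilde f_A$ and append the two overflow indicators. The result is rectangular with weight at most $16\Lambda^2\le e^{K/\kappa^2}$. It agrees with the original detector when neither set overflows.

Consider the event that $\Pi\in\mathcal A$ and neither set overflows. By Lemma 4, it has probability at least $0.97$ under $P_0$. It has probability at most $0.01$ under each $P_{ij}$ with $j\in A$. Lemma 6 forces $m<e^{c_0K}$, so $\log(2m)=O(K)$. ∎

### D. Proof of Theorem 3

Only finitely many models are involved. By Carathéodory's theorem, we may take the shared randomness to be finite-valued. Repeating the protocol a constant number of times on fresh data and taking a majority reduces the error to $0.001$. This changes $C$ by a constant factor. Also $C\ge1$, since an agent's own data have the same law under every $P_\theta$.

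*Step 1: The cost of missing no edge.* Match the variables of agent 2 with variables of agent 1, those of agent 4 with variables of agent 3, and so on. This gives a set of $r=p_2+p_4+\cdots\ge q/2$ disjoint cross pairs. Put $k=\min\{s,\lceil r/2\rceil\}$. Choose a set $\theta$ of $k-1$ of these pairs, and one further pair $e$, uniformly at random.

Let $\Pi_\theta$ be the transcript followed by the indicator that the answer is $\theta$. The records $\mathbf x_\theta$ of the variables covered by $\theta$ have the same law under $P_\theta$ and $P_{\theta+e}$. Given these records, $\Pi_\theta$ is rectangular in the two records $\mathbf x_e$. By (3) and convexity,
$$D\big(P_\theta^{\Pi_\theta}\,\|\,P_{\theta+e}^{\Pi_\theta}\big)\le3\kappa^2I_\theta(\Pi_\theta;\mathbf x_e\mid\mathbf x_\theta).$$
There are at least $r/2$ choices of $e$. By (F4), the average of the right side is at most $6\kappa^2(C+1)/r$.

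A matching of size $k$ has $k$ submatchings of size $k-1$, and they are distinct wrong answers. Hence the average of $P_{\theta+e}(\text{answer}=\theta)$ is at most $0.001/k$. By (F5) and Jensen's inequality, the average of the left side is at least
$$0.999\log(1000k)-\log2\ge\tfrac12\log(4k).$$
Since $4k\ge\max\{4,\min\{s,q\}\}$, we obtain
$$q+q\log\min\{s,q\}=O(\kappa^2C). \tag{13}$$

*Step 2: Constructing a detector.* Append a bit that says whether the answer is empty. Replace every bit by a long block of copies, each flipped independently with probability $1/3$. All agents continue using the majority of each block. For long enough blocks, this is a detector.

Given the past, a block depends on the data only through one bit, so it carries at most $\log2$ of information. Hence
$$\iota(\{1,\dots,p\})\le(C+1)\log2 .$$

*Step 3: Many agents.* For each $l\ge1$, take the $l$-th variable of every agent with $p_v\ge l$, and let $n_l$ be the number of such agents. These sets are disjoint. By Theorem 2(a) and (F4),
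$$\sum_vp_v\log v=\sum_l\sum_{v\le n_l}\log v\le\sum_ln_l\log n_l=O(\kappa^2C). \tag{14}$$

*Step 4: One large agent.* If $p_1\ge q$, give each of the $q$ variables outside $B_1$ its own disjoint set of $m=\lfloor p_1/q\rfloor$ variables in $B_1$. Since $p/q\le3m$, Theorem 2(b) and (F4) give
$$q\log(p/q)=O(\kappa^2C). \tag{15}$$
If $p_1<q$, then $p/q<2$, and (15) follows from (13).

*Step 5: Combining the bounds.* Since $\sum_{v\ge2}v^{-2}<1$, Gibbs' inequality gives $\sum_{v\ge2}p_v\log(q/p_v)\le2\sum_vp_v\log v$. Also $p_1\log(p/p_1)\le q$. Therefore
$$\Psi\le q+q\log(p/q)+2\sum_vp_v\log v+q\log\min\{s,q\}.$$
By (13), (14) and (15), the right side is $O(\kappa^2C)$. ∎

### E. Proof of Corollary 1

*Lower bound.* Merge the agents on each side of a cut $U$. An algorithm with $T$ steps becomes a two-agent protocol with at most $2T\operatorname{cap}(U)$ bits. By Theorem 3 and (6),
$$T\operatorname{cap}(U)\ge c\kappa^{-2}p(U)\log p .$$

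Next, under $P_0$, some single-edge graph is output with probability at most $1/(3\binom p2)$. Under the model with correlation $\kappa$ on that pair, it is output with probability at least $2/3$. The divergence of the full data under this model from $P_0$ is $-\frac T2\log(1-\kappa^2)\le T\kappa^2$. Data processing gives $T\kappa^2\ge c\log p$. The two bounds together prove the first claim.

*Upper bound.* Give each pair of agents $u,v$ the demand $p_up_v/p$. The total demand across a cut $U$ is at most $p(U)$, so every cut has capacity at least $\phi$ times its demand.

For such product demands, there is a fractional flow that routes $c\phi/\log n$ times every demand simultaneously [25]. In planar graphs, $c\phi$ times every demand can be routed [26]. The uniform-demand form of the latter result suffices, since we may attach $p_v-1$ leaves of unlimited capacity to each agent $v$.

Collect $T_1=O(\kappa^{-2}\log p)$ data points, and assign a fraction $p_v/p$ of them to agent $v$, up to integer rounding. Each agent $u$ sends to $v$ its rounded coordinates of those data points. This message has $O(T_1p_up_v/p)$ bits with probability tending to one as $\kappa\to0$, uniformly over the class. Since the network is fixed, pipelining along the flow paths delivers all messages in $O(\chi T_1/\phi)+o(T_1)$ steps.

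Each agent then computes its part of the sum in (2). With probability tending to one, the entries of these parts are integers of $O(\log T_1)$ bits. Flooding them through the fixed network takes $o(T_1)$ steps. Every agent now knows $\hat S$, and recovers $\mathcal G$ by Lemma 3. ∎
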